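# Short Proofs of the FedRot-LoRA Convergence and Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRot-LoRA rotates the low-rank factors of each client before a server averages them. Zhang, Kim, Cha and Vikalo (2026) support the method with a stationarity bound and a bound on the aggregation error after rotation. We give short, self-contained proofs of both, with equal or better constants. The first uses smoothness once and needs no auxiliary iterate. The second uses Cauchy–Schwarz and the triangle inequality for a single norm over clients, and never compares two clients. Like the original argument, our proof of the error bound uses a bound on an individual factor. We show that this is necessary: if only the product of the factor norms is bounded, as in the printed hypothesis, the error bound is false.

## 1. Introduction

Federated learning (McMahan et al., 2017) trains a shared model on data that stays with the clients. Low-Rank Adaptation (LoRA; Hu et al., 2022) makes this affordable for large models by writing a weight update as a product $BA$ of two thin matrices. A server that averages the factors separately keeps the rank small, but the product of the averages differs from the average of the products. The difference is the *aggregation error* $E$.

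**The Guarantees of FedRot-LoRA.** Zhang et al. (2026) let each client replace $(B_i,A_i)$ by $(B_iS_i,S_i^\top A_i)$, where the rotation $S_i$ moves one factor toward a shared reference. Their main result has two parts. Their Theorem 4.4 bounds stationarity in terms of $E$, and their Theorem 4.8 bounds $E$ with an explicit alignment gain.

**Where the Length Comes From.** The original convergence proof passes through an ideally aggregated model. It applies smoothness and Young's inequality on the way to that model and again on the way back. The original error proof expands $E$ over all $N^2$ pairs of clients, converts pairwise distances into distances from the reference, and estimates an expanded square for each client.

**Our Approach.** For convergence, we expand the product $B_iA_i$, which rotation leaves unchanged. The server step is then the mean client step plus $E$, and one descent inequality suffices. For the error, we measure a whole family of client matrices by its root mean square. Let $a,b$ be the resulting distances of the two factors from the reference before rotation, and $\tilde a,\tilde b$ the distances afterward. The proof consists of two estimates,
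$$
\|E\|_F\le\tilde a\,\tilde b
\qquad\text{and}\qquad
\tilde b\le b+\rho a,
$$
where $\rho$ is proportional to the alignment strength.

This note contributes the following:

- We prove the convergence theorem with a smaller error coefficient. The argument covers both plain averaging and rotated factors.
- We prove the error theorem with the same gain and a factor of two to spare. Its final bound on $\|E\|_F$ needs no lower bound on client drift and no restriction on local training.
- We settle the role of the factor normalization in the original argument. Convergence of plain averaging holds without it, while the error bound fails without it.

## 2. Related Work

### 2.1 Analyses of Federated LoRA

Existing work treats the aggregation error in several ways. **(1) Exact aggregation.** Sun et al. (2024) freeze one factor, and Ma et al. (2026) train complementary channels, so that the error vanishes. **(2) Descent with bounded factors.** Chen et al. (2025) and Jeon et al. (2026) prove stationarity bounds assuming that each factor is bounded separately. **(3) Alignment.** Meng et al. (2026) use Procrustes alignment with a Gram-matrix parameterization, and Zhang et al. (2026) use it before factor-wise averaging. The latter is the closest work, and we know of no other proof of its two theorems.

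### 2.2 Origins of the Ingredients

Writing a mean of products minus a product of means as a covariance is classical in the theory of Grüss inequalities (Dragomir, 2003). Wang et al. (2026) combine this identity with Cauchy–Schwarz for decentralized LoRA. The one-line nearest-point estimate (9) is the idea of Lemma A.1 of Zhang et al. (2026).

Expanding a gradient step at the level of the product, where a change of factorization is invisible, also appears in Castin et al. (2026). Telescoping a descent inequality is standard (Ghadimi and Lan, 2013). The near-conservation of $\|A\|_F^2-\|B\|_F^2$ comes from Du et al. (2018).

Our contribution is the shorter route through these ingredients, together with the treatment of the normalization. Every ingredient is proved where it is used.

## 3. Methods

We recall the algorithm of Zhang et al. (2026). There are $N$ clients, the objective is $f=\frac1N\sum_i f_i$, and the model is $W=W_0+BA$ with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

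**Local Training.** In round $t$, client $i$ starts from $(A_{\rm ref},B_{\rm ref})=(\bar A^{t-1},\bar B^{t-1})$ and produces $(A_i,B_i)$. We omit the round index when it is clear. The original proofs model local training as one stochastic gradient step:
$$
A_i=A_{\rm ref}-\eta U_i,\qquad B_i=B_{\rm ref}-\eta V_i. \tag{1}
$$
Here $U_i=B_{\rm ref}^\top Z_i$ and $V_i=Z_iA_{\rm ref}^\top$, where $Z_i$ is a stochastic gradient of $f_i$ at the current global model. We use (1) for the convergence theorem. The error theorem allows arbitrary local factors.

**Soft Rotation.** In an $A$-round, $R_i\in\mathrm{SO}(r)$ solves the Procrustes problem $\min_R\|R^\top A_i-A_{\rm ref}\|$ (Schönemann, 1966). In a $B$-round, it minimizes $\|B_iR-B_{\rm ref}\|$. For $\lambda\in[0,1]$, let $S_i$ be a point of $\mathrm{SO}(r)$ nearest to
$$
M_i=(1-\lambda)I+\lambda R_i .
$$
This is the definition in Lemma A.1 of the original paper. The SVD formula in its Section 3 gives the transpose. Our proofs of the theorems cover both conventions, since $\|S_i^\top-I\|=\|S_i-I\|$.

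**Aggregation.** The clients send $\tilde A_i=S_i^\top A_i$ and $\tilde B_i=B_iS_i$. The server forms their means $\bar A^t,\bar B^t$ and sets $W^t=W_0+\bar B^t\bar A^t$. The aggregation error is
$$
E^t=\bar B^t\bar A^t-\frac1N\sum_i\tilde B_i\tilde A_i
=\bar B^t\bar A^t-\frac1N\sum_iB_iA_i. \tag{2}
$$
Plain averaging is the case $S_i=I$.

## 4. Theoretical Analysis

Statements 4.1–4.9 are numbered to match their counterparts in Zhang et al. (2026). Proofs are in Appendix A.

### 4.1 Convergence Analysis

**Assumption 4.1 (Smoothness).** For all $X,Y$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2.$$

**Assumption 4.2 (Bounded Gradients).** Given the past, $Z_i$ is unbiased. Moreover, $\|Z_i\|\le G_W$, $\|U_i\|\le G_A$ and $\|V_i\|\le G_B$.

**Assumption 4.3 (Bounded Factors).** We distinguish a product form and a normalized form, each required for all clients and rounds:
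$$
\text{(P)}\quad\|A_i\|\,\|B_i\|\le\tau,
\qquad\qquad
\text{(N)}\quad\|A_i\|,\ \|B_i\|\le\sqrt\tau .
$$

The original paper states (P) and passes to (N) through its Remark A.2. We return to this step in Section 4.3. Write $g^t=\|\nabla_Af(W^t)\|^2+\|\nabla_Bf(W^t)\|^2$, and let $f^*=\inf f$ be finite.

**Theorem 4.4 (Convergence).** *Let Assumptions 4.1 and 4.2 hold, with local steps (1). Suppose that either*

*(a) (N) holds, and the rotations $S_i$ are arbitrary; or*

*(b) (P) holds, and the averaging is plain.*

*Then there is a constant $C$, independent of $\eta>0$ and $T\ge1$, such that*
$$
\min_{0\le t<T}\mathbb E\,g^t\le
\frac{f(W^0)-f^*}{\eta T}
+\frac{L\eta^2+1}{T\eta}\sum_{t=0}^{T-1}\mathbb E\,\frac{\|E^{t+1}\|^2}{\eta^2}
+C\eta. \tag{3}
$$
*In case (b), $C$ may depend on the initial point.*

*Interpretation.* Case (b) is the recursion analyzed in the original proof, under the printed hypotheses. Case (a) also covers rotated iterates. The original coefficient is $(3L\eta^2+2)/(2T\eta)$, which is at least the one in (3).

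The sum in (3) has the range obtained in the original proof, whereas the printed statement sums over $t=1,\dots,T$. That version follows as well. The first round is not rotated (Appendix B.2 of the original paper), so by (8) below $E^1$ contributes only $O(\eta)$.

### 4.2 The Error Bound after Rotational Alignment

For a family $X=(X_i)_{i=1}^N$ of matrices, write $\bar X$ for its mean and
$$
\|X\|_{\rm rms}=\Big(\frac1N\sum_i\|X_i\|^2\Big)^{1/2}.
$$
This is a Euclidean norm. Let $a,b,\tilde a,\tilde b$ be the norms of the families
$$
(A_i-A_{\rm ref}),\qquad (B_i-B_{\rm ref}),\qquad
(\tilde A_i-A_{\rm ref}),\qquad (\tilde B_i-B_{\rm ref}),
$$
respectively. In an $A$-round, the remaining original assumptions read as follows, with positive constants $c_0,\delta_A,\delta_B,\kappa$.

**Assumption 4.5 (Linear Gain).** $\tilde a^2\le(1-c_0\lambda)a^2$ for all $\lambda\in(0,1]$.

**Assumption 4.6 (Client Drift).** $\|A_i-A_{\rm ref}\|\ge\delta_A$ and $\|B_i-B_{\rm ref}\|\ge\delta_B$ for all $i$.

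**Assumption 4.7 (Controlled Rotations).** $\|R_i-I\|\le\kappa\|A_i-A_{\rm ref}\|$ for all $i$.

**Theorem 4.8 (Error Bound).** *Consider an $A$-round in which $\|B_i\|\le\sqrt\tau$ for all $i$ and Assumptions 4.5 and 4.7 hold. Put $\rho=2\sqrt\tau\kappa\lambda$.*

*(i) Suppose also that Assumption 4.6 holds and that $b\le\eta G_B$, as is the case for (1) under Assumption 4.2. Then*
$$
2\|E^t\|\le\tilde a^2+\tilde b^2\le a^2+b^2-\Gamma(\lambda)\,a^2, \tag{4}
$$
*where*
$$
\Gamma(\lambda)=\Big(c_0-\frac{4\sqrt\tau\kappa\eta G_B}{\delta_A}\Big)\lambda-4\kappa^2\tau\lambda^2 .
$$

*(ii) Without the two extra hypotheses of (i),*
$$
\|E^t\|\le a^2+b^2-(c_0\lambda-\rho^2)\,a^2. \tag{5}
$$

*The same statements hold in a $B$-round with the roles of $A$ and $B$ exchanged.*

**Corollary 4.9 (Positive Gain).** *In the setting of Theorem 4.8(i), let $\eta<c_0\delta_A/(4\sqrt\tau\kappa G_B)$. Then*
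$$
\lambda_*=\frac{c_0\delta_A-4\sqrt\tau\kappa\eta G_B}{4\kappa^2\tau\delta_A}>0,
$$
*and the right side of (4) is strictly below $a^2+b^2$ for $0<\lambda<\min\{1,\lambda_*\}$.*

*Interpretation.* Display (4) is the original chain of inequalities, with the same $\Gamma$ and with $2\|E^t\|$ in place of $\|E^t\|$. Since $c_0\lambda-\rho^2\ge\Gamma(\lambda)$, part (ii) recovers the original final bound for any local optimizer and any number of local steps. As in the original paper, these results compare upper bounds. They do not assert that rotation decreases the error itself.

### 4.3 The Normalization Is Necessary

Remark A.2 of the original paper obtains (N) from (P) by rescaling $(A,B)$ to $(cA,B/c)$. A common rescaling preserves $E^t$, but it changes $a$, $b$ and $\kappa$. The conclusion therefore does not transfer back to the unscaled factors, and no other argument can repair this.

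**Proposition 4.10.** *There is an $A$-round with local steps (1) in which (P) and Assumptions 4.1, 4.2 and 4.5–4.7 hold, but*
$$\|E^t\|>a^2+b^2-\Gamma(\lambda)a^2.$$

Theorem 4.8 thus contains everything the original argument establishes. It applies to unnormalized factors once $\tau$ is taken to be $\max_i\|B_i\|^2$.

## 5. Conclusion

The FedRot-LoRA convergence bound follows from one descent inequality for the product of the factors. The error bound follows from two estimates in one Euclidean norm. These proofs improve the constants and identify the boundedness hypothesis that the error bound requires.

## A. Proofs

### A.1 Proof of Theorem 4.4

Let $G=\max\{G_A,G_B,G_W\}$. Since $g^t\le2G^2$, taking $C\ge 2G^2$ settles $\eta>1$. Assume $\eta\le1$. Write $A=\bar A^t$, $B=\bar B^t$, $H=\nabla f(W^t)$ and $E=E^{t+1}$. Client quantities refer to round $t+1$.

**Case (a).** By (1) and (N), we have $\|A\|,\|B\|\le\beta:=\sqrt\tau+G$. By (1) and (2),
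$$
W^{t+1}-W^t=D+E,\qquad
D=-\eta(B\bar U+\bar VA)+\frac{\eta^2}N\sum_iV_iU_i. \tag{6}
$$
Thus $\|D\|\le\eta G(2\beta+G)$. Given the past, $\bar U$ and $\bar V$ have means $B^\top H=\nabla_Af(W^t)$ and $HA^\top=\nabla_Bf(W^t)$. As $\|H\|\le G$, it follows that
$$
\mathbb E\langle H,D\rangle\le-\eta\,\mathbb Eg^t+\eta^2G^3 .
$$
Smoothness applied to (6) gives
$$
f(W^{t+1})-f(W^t)\le\langle H,D\rangle+G\|E\|+L\|D\|^2+L\|E\|^2 .
$$
Use $G\|E\|\le\|E\|^2/\eta^2+\eta^2G^2/4$ and take expectations:
$$
\eta\,\mathbb Eg^t\le\mathbb E\big[f(W^t)-f(W^{t+1})\big]+(L+\eta^{-2})\,\mathbb E\|E\|^2+C_\beta\eta^2, \tag{7}
$$
where $C_\beta=G^3+G^2/4+LG^2(2\beta+G)^2$. Summing over $t<T$ and dividing by $\eta T$ gives (3).

**Case (b).** The argument above used (N) only to supply $\beta$. The original proof takes such a bound for granted, and we now derive one from (P).

Plain averaging sends $(A,B)$ to $(A-\eta\bar U,B-\eta\bar V)$. Since $\langle A,\bar U\rangle=\langle BA,\bar Z\rangle=\langle B,\bar V\rangle$, the difference $\Delta^t=\|A\|^2-\|B\|^2$ changes by at most $\eta^2G^2$ per round. By (P) and (1), one of $\|A\|,\|B\|$ is at most $\sqrt\tau+G$. For $t<T_0:=\lceil\eta^{-2}\rceil$, both are therefore at most
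$$
\beta=\big((\sqrt\tau+G)^2+|\Delta^0|+G^2\big)^{1/2}.
$$
So (7) proves (3) for $T\le T_0$.

For $T>T_0$, restrict the minimum to $t<T_0$. In a round without rotation,
$$
\|E\|=\eta^2\Big\|\bar V\bar U-\frac1N\sum_iV_iU_i\Big\|\le2\eta^2G^2. \tag{8}
$$
Hence (3) at horizon $T_0$ bounds the minimum by
$$\big(f(W^0)-f^*+4(L+1)G^4+C_\beta\big)\eta,$$
which is of the form $C\eta$. ∎

### A.2 Proof of Theorem 4.8 and Corollary 4.9

Put $X_i=\tilde A_i-A_{\rm ref}$ and $Y_i=\tilde B_i-B_{\rm ref}$. The matrices $X_i-\bar X=\tilde A_i-\bar A^t$ sum to zero, so (2) reads $E^t=-\frac1N\sum_iY_i(X_i-\bar X)$. Centering does not increase a mean square, so Cauchy–Schwarz gives
$$
\|E^t\|\le\tilde a\,\tilde b .
$$
Next, $S_i$ is at least as close to $M_i$ as the rotation $I$ is. By the triangle inequality and Assumption 4.7,
$$
\|S_i-I\|\le2\|M_i-I\|=2\lambda\|R_i-I\|\le2\lambda\kappa\|A_i-A_{\rm ref}\|. \tag{9}
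$$
Since $Y_i=(B_i-B_{\rm ref})+B_i(S_i-I)$ and $\|B_i\|\le\sqrt\tau$, the triangle inequality for $\|\cdot\|_{\rm rms}$ gives $\tilde b\le b+\rho a$. With Assumption 4.5,
$$
2\|E^t\|\le\tilde a^2+\tilde b^2\le(1-c_0\lambda)a^2+(b+\rho a)^2. \tag{10}
$$

For (4), insert $b\le(\eta G_B/\delta_A)\,a$ into the cross term $2\rho ab$. For (5), use $(b+\rho a)^2\le2b^2+2\rho^2a^2$ and $(1-c_0\lambda)a^2\ge0$, and divide (10) by two.

A $B$-round is an $A$-round for the transposed product $A_i^\top B_i^\top$. The corollary follows from $\Gamma(\lambda)=4\kappa^2\tau\lambda(\lambda_*-\lambda)$ and $a>0$. ∎

### A.3 Proof of Proposition 4.10

Take $d=r=2$, $m=10^4$, $\eta=1/m$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Let two clients have losses $f_\pm(W)=\mp\langle J,W\rangle$ and exact gradients. Starting from $A_{\rm ref}=I$ and $B_{\rm ref}=mI$, step (1) gives
$$
A_\pm=I\pm J,\qquad B_\pm=mI\pm J/m .
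$$
Thus $a^2=2$ and $b^2=2/m^2$. In this round, (P) and Assumptions 4.1, 4.2 and 4.6 hold with
$$\tau=4m,\qquad G_W=G_B=\delta_A=\sqrt2,\qquad G_A=\sqrt2\,m,\qquad \delta_B=\sqrt2/m.$$

The Procrustes rotations are $R_\pm=(I\pm J)/\sqrt2$. Since $\|R_\pm-I\|^2=4-2\sqrt2\le2$, Assumption 4.7 holds with $\kappa=1$.

For $\lambda\in(0,1]$, we have $M_\pm=\nu S_\pm$ with $0<\nu\le1$ and $S_\pm=cI\pm sJ$. Here $c=\cos\phi$ and $s=\sin\phi$ for some $\phi\in(0,\pi/4]$, and
$$
s\ge\lambda/\sqrt2,\qquad c-s\ge1-\lambda,\qquad 1-c=s\tan(\phi/2)\le s/2 .
$$
The aligned factors are
$$
\tilde A_\pm=(c+s)I\pm(c-s)J,\qquad
\tilde B_\pm=(mc-s/m)I\pm(ms+c/m)J .
$$
Hence $\tilde a^2=2(3-2c-2s)\le2(1-s)\le(1-\lambda/2)a^2$, so Assumption 4.5 holds with $c_0=1/2$.

Finally, $E^t=(ms+c/m)(c-s)I$, so $\|E^t\|\ge m\lambda(1-\lambda)$. The constants above give $\Gamma(\lambda)=0.42\lambda-160000\lambda^2$. At $\lambda=1/100$,
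$$
\|E^t\|\ge99>34>a^2+b^2-\Gamma(\lambda)a^2 . \qquad\blacksquare
$$
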